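\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\tA}{\tilde{\mathcal A}}
\newcommand{\BL}[1]{\lVert#1\rVert_{\mathrm{BL}}}
\newcommand{\step}[1]{\smallskip\noindent\textit{Step #1:}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}
\newcommand{\eop}{\hfill$\square$}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Lip}{Lip}

\title{Necessary and sufficient conditions for incrementally stable integral control of a class of RNNs, with application to offset-free nonlinear MPC}
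\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when a recurrent neural network (RNN) admits an integral controller that makes the closed loop globally incrementally exponentially stable. The models are recurrent equilibrium networks with bounded smooth activations, well posed for all activation slopes. Arbitrary disturbances act on the state, the neurons and the output, and the controller reads the state and the neuron signals. We prove an analogue of Davison's theorem: a controller exists if and only if the linearised model, scheduled by the slopes, is stabilisable and has no \emph{set-valued zero}, a convex-geometric counterpart of a transmission zero at one. The usual rank condition is not sufficient, even when imposed for all slopes. Whenever any causal controller solves the problem, so does a finite-memory velocity form law, with an arbitrarily small loss in rate and without a steady state or target trajectory. In contrast, all linear laws may fail. For $\tanh$ networks with a diagonal well-posedness certificate, the same conditions make a known linear matrix inequality design feasible on a larger RNN that approximates the given one globally and arbitrarily well. Terminal ingredients for nominal offset-free predictive control follow.
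\end{abstract}

\noindent\textbf{Keywords:} recurrent neural networks; integral action; incremental stability; linear matrix inequalities; nonlinear model predictive control

\section{Introduction}
Recurrent neural networks (RNNs), and recurrent equilibrium networks \cite{ren} in particular, are widely used as data-based models for control. Two properties are usually requested of the resulting control system. The first is integral action, which removes steady-state offsets. The second is incremental stability, which makes the guarantees independent of the setpoint and supports the use of observers and of tube-based nonlinear model predictive control (NMPC) \cite{regional}. For linear systems, Davison's theorem \cite{davison} says exactly when both can be obtained by state feedback: the plant must be stabilisable and have no transmission zero at one.

For nonlinear systems, sufficient conditions have been derived by incremental forwarding \cite{forwarding} and by low-gain arguments \cite{lowgain,gokhale}. For deep RNNs, Ravasio et al.\ \cite{source} introduce a velocity form, assume Davison's rank condition for every value of the activation slopes, and use linear matrix inequalities (LMIs) to design a law that is linear in the increments of the states and of the neuron outputs. When their global LMI is infeasible, they reduce the region of stability. It is then unknown whether the cause is the certificate, the structure of the law, or the model itself. Two difficulties stand in the way of an answer.

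The first is that the slopes vary in time. Stabilisability of parameter-varying systems can be characterised through Lyapunov functions or path-dependent LMIs \cite{blanchini,lee}. These tests do not identify the obstruction that is added by an integrator.

The second is that a scheduled gain for the linearised dynamics is in general not the Jacobian of a control law. Control contraction metrics \cite{ccm} and incremental parameter-varying designs \cite{koelewijn1} avoid this integrability problem by using a known target trajectory. The dynamic extension in \cite{yi} is local. The velocity-based design in \cite{koelewijn2} needs no target, but guarantees stability of equilibria rather than incremental stability.

This paper resolves both difficulties for the RNN class of \cite{source}, under a slightly stronger smoothness and well-posedness assumption. We allow arbitrary disturbances, also on the neurons, and assume that the state and the neuron signals are available. The contributions are the following.

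\noindent\emph{(i)} We introduce set-valued zeros, and prove that an incrementally stabilising integral controller exists if and only if the slope-scheduled model is stabilisable and has no such zero. Necessity covers discontinuous, time-varying and infinite-memory controllers.

\noindent\emph{(ii)} We show that one change to the law of \cite{source}, namely replacing the gain on the neurons by a nonlinear finite-memory filter, gives a controller whenever one exists. The result is global and the infimal rate is preserved. Linear laws can be worse by an arbitrarily large factor.

\noindent\emph{(iii)} For $\tanh$ networks with a diagonal well-posedness certificate, we show that, under the conditions in \emph{(i)}, the global LMI of \cite{source} is feasible on a larger and arbitrarily close RNN, with gains that also work on the original one. Recent universality theorems for certified networks \cite{goujon,murari} concern static maps on compact sets, and are not used here.

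\noindent\emph{(iv)} We derive terminal ingredients for nominal offset-free NMPC under the conditions in \emph{(i)}.

The proof of \emph{(i)} combines a duality argument, in the spirit of the no-arbitrage theorem \cite{harrison}, with the low-gain idea of \cite{tuning}. The controller is built by adapting Moser's path method \cite{moser} to causal operators.

Section~\ref{sec:problem} states the problem and defines set-valued zeros. Section~\ref{sec:design} contains the main results. Sections~\ref{sec:mpc} and~\ref{sec:observer} treat NMPC and observers, Section~\ref{sec:cases} gives two examples, and Section~\ref{sec:conclusions} concludes. The main proofs are collected in the Appendix.

\smallskip\noindent\textbf{Notation.}
The Euclidean norm and the induced matrix norm are denoted by $|\cdot|$. We write $w^+=w(k+1)$, $\Delta w(k)=w(k)-w(k-1)$ and $w([i:j])=(w(i),\dots,w(j))$. The difference between two runs of a system is denoted by $\delta w$. Given $\lambda>0$ and a sequence defined for $k\ge0$, let
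\[
\|w\|_k=\max_{0\le j\le k}\lambda^{k-j}|w(j)|.
\]
For an operator $G$ on sequences, $\Lip(G)$ is the least constant such that $\|G(w)-G(w')\|_k\le\Lip(G)\|w-w'\|_k$ for all $w,w',k$. If it is finite, $G$ is causal. We set $\BL{G}=\Lip(G)+\sup_{w,k}|G(w)(k)|$. This norm is submultiplicative for sample-by-sample products. Static maps are regarded as operators acting on each sample.

\section{Problem statement}\label{sec:problem}
\subsection{Plant model and control goals}
Consider the model
\begin{equation}\label{eq:plant}
\begin{cases}
x^+=Ax+Bu+B_ss+d_x\\
s=\sigma(\omega+\tilde B_ss),\qquad \omega=\tilde Ax+\tilde Bu+b\\
y=Cx+d_y
\end{cases}
\end{equation}
with $x\in\R^n$, $u\in\R^m$, $y\in\R^p$ and $s,\omega\in\R^\nu$, where $\sigma$ acts componentwise. The disturbances $d_x,b,d_y$ are arbitrary sequences. When they vanish, \eqref{eq:plant} is the model of \cite{source}. All three arise when the model is run as an observer (Section~\ref{sec:observer}). Let $\Omega=\{\diag(\theta_1,\dots,\theta_\nu):0\le\theta_i\le1\}$.

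\begin{ass}\label{ass:sigma}
Each $\sigma_i$ is bounded and twice differentiable, $\sigma_i(0)=0$, $0<\sigma_i'\le\sigma_i'(0)=1$, and $\sigma_i''$ is bounded and uniformly continuous.
\end{ass}
\begin{ass}\label{ass:wp}
The matrix $I-\Theta\tilde B_s$ is invertible for all $\Theta\in\Omega$.
\end{ass}
Assumption~\ref{ass:sigma} holds for $\tanh$. Assumption~\ref{ass:wp} follows from the standard certificate \cite{ren,source}
\begin{equation}\label{eq:diag}
\tilde B_s^\top D_0+D_0\tilde B_s-2D_0\prec0\quad\text{for some diagonal }D_0\succ0,
\end{equation}
because $s=\Theta\tilde B_ss$ implies $s^\top D_0(\tilde B_ss-s)\ge0$. Under the two assumptions, the Jacobian of $v\mapsto v-\tilde B_s\sigma(v)$ has a bounded inverse, so this map is a diffeomorphism of $\R^\nu$ by Hadamard's theorem. The neuron equation therefore has a unique solution $s=\varphi(\omega)$. Since $\varphi$ is injective, $s$ and $\omega$ carry the same information.

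Given a reference $r$, introduce the integrator $z(k)=z(k-1)+y(k)-r(k)$. The state $X=(x,z)\in\R^{n_\xi}$, $n_\xi=n+p$, obeys
\begin{equation}\label{eq:aug}
X^+=\cA X+\cB u+\cB_s\varphi(\omega)+d,\qquad \omega=\tA X+\tilde Bu+b,
\end{equation}
where $d=(d_x,\,Cd_x+d_y^+-r^+)$ and
\[
\cA=\begin{bmatrix}A&0\\CA&I\end{bmatrix},\quad
\cB=\begin{bmatrix}B\\CB\end{bmatrix},\quad
\cB_s=\begin{bmatrix}B_s\\CB_s\end{bmatrix},\quad
\tA=\begin{bmatrix}\tilde A&0\end{bmatrix}.
\]

\begin{definition}\label{def:ctr}
An \emph{integral controller} is a family of arbitrary maps $u(k)=\kappa_k(X([0:k]),\omega([0:k]))$ such that, for all $X(0),d,b$, the closed-loop equations have exactly one solution on every finite horizon. It has \emph{rate} $\lambda>0$ if there is $c$ such that any two runs satisfy
\begin{equation}\label{eq:inc}
|\delta X(k)|+|\delta u(k)|\le c\left(\lambda^k|\delta X(0)|+\|\delta d\|_k+\|\delta b\|_k\right),\qquad k\ge0.
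\end{equation}
It is \emph{incrementally stabilising} if it has a rate $\lambda<1$.
\end{definition}
The goal is to decide when such a controller exists, and to construct one.

\subsection{The velocity form}
The increment $\xi=\Delta X=(\Delta x,\,y-r)$ is the velocity form state of \cite{source}. Thus the law $\Delta u=K\xi+\tilde K\Delta s$ proposed there equals $u=KX+\tilde Ks$ up to a constant. Its global design condition \cite[Theorem~1 with $\Lambda_{\mathrm c}=0$]{source} asks for $P\succ0$ and a diagonal $D\succ0$ such that
\begin{equation}\label{eq:lmi}
(\chi^+)^\top P\chi^+-\chi^\top P\chi+2s^\top D(v-s)<0\qquad\text{for all }(\chi,s)\ne0,
\end{equation}
where $\mu=K\chi+\tilde Ks$, $\chi^+=\cA\chi+\cB\mu+\cB_ss$ and $v=\tA\chi+\tilde B\mu+\tilde B_ss$. A change of variables turns \eqref{eq:lmi} into an LMI.

For $\Theta\in\Omega$, let $\Gamma_\Theta=(I-\Theta\tilde B_s)^{-1}\Theta$ and
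\[
A_\Theta=A+B_s\Gamma_\Theta\tilde A,\quad B_\Theta=B+B_s\Gamma_\Theta\tilde B,\quad
\cA_\Theta=\begin{bmatrix}A_\Theta&0\\CA_\Theta&I\end{bmatrix},\quad
\cB_\Theta=\begin{bmatrix}B_\Theta\\CB_\Theta\end{bmatrix}.
\]
These are the Jacobians of \eqref{eq:plant} and \eqref{eq:aug} at a point where the activation slopes are $\Theta$. The \emph{scheduled velocity form} is the linear system
\begin{equation}\label{eq:lpv}
\chi(k+1)=\cA_{\Theta(k)}\chi(k)+\cB_{\Theta(k)}\mu(k),\qquad\Theta(k)\in\Omega .
\end{equation}

\begin{definition}\label{def:stab}
A \emph{strategy} assigns each $\mu(k)$ as an arbitrary function of $\Theta([0:k])$. The family $(\cA_\Theta,\cB_\Theta)$ is \emph{stabilisable with rate} $\lambda>0$ if there is $c$ such that every $\chi(0)$ has a strategy with $|\chi(k)|+|\mu(k)|\le c\lambda^k|\chi(0)|$ for all $k$ and all sequences in $\Omega$. It is \emph{stabilisable} if this holds for some $\lambda<1$. The same terms apply to $(A_\Theta,B_\Theta)$.
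\end{definition}
Condition \eqref{eq:lmi} implies that $(\cA_\Theta,\cB_\Theta)$ is stabilisable. Indeed, $s=\Theta v$ makes its last term nonnegative. Taking $\chi=0$ shows that this linear equation determines $s$ uniquely, and the resulting $\mu$ decreases $\chi^\top P\chi$ by a fixed factor.

Stabilisability is a finite-horizon property. Given maps $\Psi_j:\Omega^{j+1}\to\R^{m\times n_\xi}$, define $\Phi_j$ on $\Omega^j$ by
\begin{equation}\label{eq:resp}
\Phi_0=I,\qquad
\Phi_{j+1}(\Theta_0,\dots,\Theta_j)=\cA_{\Theta_j}\Phi_j(\Theta_0,\dots,\Theta_{j-1})+\cB_{\Theta_j}\Psi_j(\Theta_0,\dots,\Theta_j).
\end{equation}

\begin{lemma}\label{lem:fh}
Under Assumption~\ref{ass:wp}, the following are equivalent for every $\rho>0$.
\begin{itemize}
\item[(a)] $(\cA_\Theta,\cB_\Theta)$ is stabilisable with some rate smaller than $\rho$.
\item[(b)] There are $T\ge1$ and bounded maps $\Psi_0,\dots,\Psi_{T-1}$ with $\sup|\Phi_T|<\rho^T$.
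\item[(c)] There are $\rho_1\in(0,\rho)$, $c_1$ and smooth maps $\Psi_j$, $j\ge0$, such that $\Phi_j$ and $\Psi_j$ are bounded by $c_1\rho_1^j$ and have Lipschitz constant at most $c_1\rho_1^j$ with respect to $\max_i|\Theta_i-\Theta_i'|$.
\end{itemize}
\end{lemma}

\subsection{Set-valued zeros}
In \cite[Assumption~4]{source}, the matrix
\[
M_\Theta=\begin{bmatrix}I-A_\Theta&-B_\Theta\\C&0\end{bmatrix}
\]
is required to have full row rank for all positive definite $\Theta\in\Omega$. For a stabilisable pair, the rank drops exactly when $q=C^\top\eta+A_\Theta^\top q$ and $B_\Theta^\top q=0$ for some $q$ and some $\eta\neq0$. The next definition replaces the vector $q$ by a convex set.

\begin{definition}\label{def:zero}
A \emph{set-valued zero} of \eqref{eq:plant} is a pair $(\eta,\cZ)$, with $\eta\in\R^p\setminus\{0\}$ and $\cZ\subset\R^n$ nonempty, compact and convex, such that
\begin{equation}\label{eq:zero}
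\cZ\subseteq\conv\left\{C^\top\eta+A_\Theta^\top q\ :\ q\in\cZ,\ \Theta\in\Omega,\ B_\Theta^\top q=0\right\}.
\end{equation}
\end{definition}

\begin{proposition}\label{prop:davison}
Under Assumption~\ref{ass:wp}, $(\cA_\Theta,\cB_\Theta)$ is stabilisable if and only if $(A_\Theta,B_\Theta)$ is stabilisable and there is no set-valued zero.
\end{proposition}
An ordinary zero gives a set-valued zero with $\cZ=\{q\}$. Larger sets account for slopes that change in time, and the convex hull accounts for the fact that future slopes are unknown to the controller.

\section{Control design}\label{sec:design}
\subsection{Finite-memory control law}
Consider the law
\begin{equation}\label{eq:law}
u(k)=KX(k)+F(\omega([k-n_F:k])),
\end{equation}
where $n_F\ge1$, $F$ is bounded and globally Lipschitz, and $\omega(k)=0$ for $k<0$.

\begin{theorem}\label{th:main}
Under Assumptions~\ref{ass:sigma} and~\ref{ass:wp}, the following are equivalent.
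\begin{itemize}
\item[(i)] Model \eqref{eq:plant} admits an incrementally stabilising integral controller.
\item[(ii)] $(A_\Theta,B_\Theta)$ is stabilisable and \eqref{eq:plant} has no set-valued zero.
\item[(iii)] Some law \eqref{eq:law} is an incrementally stabilising integral controller.
\end{itemize}
Moreover, let $\rho\in(0,1]$. An integral controller with rate smaller than $\rho$ exists if and only if $(\cA_\Theta,\cB_\Theta)$ is stabilisable with rate smaller than $\rho$. In that case it can be taken of the form \eqref{eq:law}, with any $K$ for which $\cA+\cB K$ has spectral radius smaller than $\rho$.
\end{theorem}
No integrability condition appears, and neither open-loop stability nor $m=p$ is required. In velocity form, \eqref{eq:law} reads
\begin{equation}\label{eq:vlaw}
\Delta u(k)=K\xi(k)+F(\omega([k-n_F:k]))-F(\omega([k-n_F-1:k-1])),
\end{equation}
which involves no steady-state value. Let $\zeta(k)=(\xi(k),\Delta\omega([k-n_F:k-1]))$.

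\begin{corollary}\label{cor:offset}
Under Assumptions~\ref{ass:sigma} and~\ref{ass:wp}, let \eqref{eq:law} be an integral controller with rate $\lambda<1$. Let \eqref{eq:plant} hold for $k\ge-1$, and apply \eqref{eq:vlaw} for $k\ge0$, with arbitrary $x(-1)$, $u(-1)$ and $\omega([-n_F-1:-2])$. Then $u(k)$ is uniquely defined and, for a constant $c$ independent of the run,
\begin{equation}\label{eq:vel}
|\zeta(k)|+|\Delta u(k)|\le c\left(\lambda^k|\zeta(0)|+\|\Delta d\|_k+\|\Delta b\|_k\right).
\end{equation}
In particular, $y-r\to0$ whenever the increments of the reference and of the disturbances tend to zero. The convergence is exponential when these signals are constant.
\end{corollary}

\subsection{Feasibility of the LMI on a larger model}
Condition \eqref{eq:lmi} can fail for a model that satisfies Theorem~\ref{th:main} (Section~\ref{sec:linear}). The next result shows that such a failure is removed by an arbitrarily small change in the behaviour of the model, at the price of more states and neurons.

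\begin{theorem}\label{th:lmi}
Let $\sigma_i=\tanh$ for all $i$, and let \eqref{eq:diag} and condition (ii) of Theorem~\ref{th:main} hold. Then there is $\lambda<1$ such that, for every $\varepsilon>0$, there is a disturbance-free $\tanh$ model $\hat\Sigma$ of class \eqref{eq:plant} with the following properties.
\begin{itemize}
\item[(a)] $\hat\Sigma$ consists of $x^+=Ax+Bu+B_s\hat s$, $y=Cx$, and a subnetwork from $\omega=\tilde Ax+\tilde Bu$ to $\hat s$, which contains all the neurons and all the other states. Started from zero, the subnetwork realises an operator $\hat\varphi$ with $\BL{\hat\varphi-\varphi}\le\varepsilon$.
\item[(b)] $\hat\Sigma$ satisfies Assumption~\ref{ass:wp}, its matrices $M_\Theta$ have full row rank, and it satisfies \eqref{eq:lmi} with gains $K,\tilde K$, where $K$ acts on $X=(x,z)$ only.
\item[(c)] Let the subnetwork be started from zero and driven by the signal $\omega$ of the original model, and let $s_{\mathrm e}$ collect its neuron outputs. Then $u=KX+\tilde Ks_{\mathrm e}$ is an integral controller with rate $\lambda$ for \eqref{eq:plant}.
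\end{itemize}
\end{theorem}
The bound in (a) holds for all input sequences, of any amplitude and length. Since (c) implies condition (i) of Theorem~\ref{th:main}, hypothesis (ii) is also necessary for the conclusion.

\subsection{Design procedure}\label{sec:procedure}
Let $\rho\in(0,1]$ satisfy the conditions of Lemma~\ref{lem:fh}. The filter $F$ is obtained as follows.

\step{1} Find maps as in Lemma~\ref{lem:fh}(b). For a fixed $T$ and a finite grid in $\Omega$, the bounds on $\Psi_j$ and $\Phi_T$ are LMIs in the grid values of $\Psi_j$. Interpolation on a sufficiently fine grid and repetition, as in the proof of the lemma, give the maps and the rate $\rho_1$ of part (c).

\step{2} Choose $K$ and $\lambda\in(\rho_1,\rho)$ such that $\cA_K=\cA+\cB K$ has spectral radius smaller than $\lambda$. This is possible because $\Theta\equiv0$ is an admissible sequence in \eqref{eq:lpv}. Set $\tA_K=\tA+\tilde BK$.

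\step{3} For $t\in[0,1]$, let $\varphi_t(\omega)$ be the solution of $s=t\sigma(\omega+\tilde B_ss)$, so that $\varphi_0=0$ and $\varphi_1=\varphi$. Its Jacobian is
\[
\partial_\omega\varphi_t(\omega)=\Gamma_{\Theta_t(\omega)},\qquad \Theta_t(\omega)=t\diag\sigma'(\omega+\tilde B_s\varphi_t(\omega))\in\Omega .
\]
Given a sequence $\omega$, extended by zero to negative times, let $\Theta(k)=\Theta_t(\omega(k))$ and $g(k)=\cB_s\partial_t\varphi_t(\omega(k))$. For an integer $H\ge1$, set
\begin{equation}\label{eq:sums}
\begin{aligned}
\Xi(k)&=\sum_{j=0}^{H-1}\Phi_j(\Theta([k-j:k-1]))\,g(k-j-1),\\
\Upsilon(k)&=\sum_{j=0}^{H-1}\Psi_j(\Theta([k-j:k]))\,g(k-j-1),
\end{aligned}
\end{equation}
and define three operators acting on $\omega$:
\begin{equation}\label{eq:field}
Y^t=\tA\Xi+\tilde B\Upsilon,\qquad W^t=\Upsilon-K\Xi,\qquad S^t=\partial_t\varphi_t+(\partial_\omega\varphi_t)Y^t .
\end{equation}

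\step{4} For an integer $L$, let $h=1/L$ and $(Y_l,S_l,W_l)=(Y^{lh},S^{lh},W^{lh})$. Define
\begin{equation}\label{eq:layers}
\omega_L=\omega,\qquad\omega_{l-1}=\omega_l-hY_l(\omega_l),\qquad
\mathcal F(\omega)=h\sum_{l=1}^LW_l(\omega_l),\qquad
\hat\varphi(\omega)=h\sum_{l=1}^LS_l(\omega_l).
\end{equation}
Set $n_F=LH$ and $F(\omega([k-n_F:k]))=\mathcal F(\omega)(k)$. All sufficiently large $H$ and $L$ give rate $\lambda$.

\smallskip
At $t=0$ the model is linear and $K$ stabilises it. The operators $Y^t$ and $W^t$ give first-order changes of $\omega$ and of the control that preserve the closed-loop equations as the activations are switched on. The recursion \eqref{eq:layers} undoes this deformation, and approximately maps the nonlinear loop onto the linear one. Boundedness of $\sigma$ makes the deformation globally Lipschitz.

\section{MPC control design}\label{sec:mpc}
In this section the disturbances are zero, $r\equiv\bar y$, and the constraints are $u\in\mathbb U$ and $y\in\mathbb Y$, with $\mathbb U$ and $\mathbb Y$ compact.

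\subsection{Terminal ingredients}
The vector $\vartheta(k)=(x(k-1),u(k-1),\omega([k-n_F-1:k-2]))$ determines $y(k)$ and $\zeta(k)$. Let $\zeta_j(\vartheta)$ be the value of $\zeta$ after $j$ steps of the auxiliary law \eqref{eq:vlaw}. With $c$ as in \eqref{eq:vel}, choose $N_{\mathrm f}$ such that $c\lambda^{N_{\mathrm f}}\le1/2$. Given weights $Q,R\succ0$, define
\[
V_{\mathrm f}(\vartheta)=2(|Q|+c^2|R|)\sum_{j=0}^{N_{\mathrm f}-1}|\zeta_j(\vartheta)|^2,\qquad
\varrho(\vartheta)=2c(1+|C|)\sum_{j=0}^{N_{\mathrm f}-1}|\zeta_j(\vartheta)|.
\]
The terminal set $\mathbb E_{\mathrm f}$ consists of those $\vartheta(k)$ for which the closed balls of radius $\varrho(\vartheta(k))$ around $u(k-1)$ and $y(k)$ lie in $\mathbb U$ and $\mathbb Y$, respectively. It contains a neighbourhood of any steady state with output $\bar y$ that lies in the interior of the constraints. Both ingredients are evaluated by a finite simulation, and their constants do not depend on $\bar y$.

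\subsection{Main result}
At time $k$, the controller solves
\begin{equation}\label{eq:fhocp}
\min_{\Delta u([k:k+N-1])}\ \sum_{\tau=k}^{k+N-1}\left(\xi(\tau)^\top Q\xi(\tau)+\Delta u(\tau)^\top R\Delta u(\tau)\right)+V_{\mathrm f}(\vartheta(k+N))
\end{equation}
subject to \eqref{eq:plant}, to $(u(\tau),y(\tau))\in\mathbb U\times\mathbb Y$ for $k\le\tau<k+N$, and to $\vartheta(k+N)\in\mathbb E_{\mathrm f}$. It then applies the first input.

\begin{theorem}\label{th:mpc}
Let Assumptions~\ref{ass:sigma} and~\ref{ass:wp} and condition (ii) of Theorem~\ref{th:main} hold. In the nominal setting above, if \eqref{eq:fhocp} is feasible at $k=0$, then it has a solution at all $k\ge0$, the constraints are always satisfied, and $y(k)\to\bar y$.
\end{theorem}

\section{Use with a state observer}\label{sec:observer}
With innovation $e_y=y-C\hat x-\hat d$, the observer of \cite{source} can be written as
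\[
\hat x^+=A\hat x+Bu+B_s\varphi(\hat\omega)+L_xe_y,\qquad
\hat\omega=\tilde A\hat x+\tilde Bu+\tilde Le_y,\qquad
\hat d^+=\hat d+L_de_y .
\]
Whatever plant generates $y$, these signals form a run of \eqref{eq:plant} with $d_x=L_xe_y$, $b=\tilde Le_y$ and $d_y=\hat d+e_y$. The state and the neuron signals of this run are known, so \eqref{eq:vlaw} can be applied to it. By Corollary~\ref{cor:offset}, a constant reference is tracked without offset whenever $e_y\to0$. If the disturbance estimate is omitted ($L_d=0$), it suffices that $\Delta e_y\to0$. Convergence of the innovation must be established separately, for instance by the global case of \cite[Theorem~3]{source}.

\section{Case studies}\label{sec:cases}
The disturbances, which enter as in \eqref{eq:plant}, are omitted from the equations below.

\subsection{The rank condition is not sufficient}
Consider the single-input single-output model
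\[
s_1=\tanh u,\quad s_2=\tanh(2s_1-u-x_1),\quad x_1^+=2s_1-u,\quad x_2^+=u+4s_2,\quad y=x_2 .
\]
Its steady-state map is the identity. With $\beta=2\theta_1-1$,
\[
A_\Theta=\begin{bmatrix}0&0\\-4\theta_2&0\end{bmatrix},\qquad
B_\Theta=\begin{bmatrix}\beta\\1+4\theta_2\beta\end{bmatrix}.
\]
Any product of two matrices $A_\Theta$ vanishes, and $C(I-A_\Theta)^{-1}B_\Theta=1$. Hence $(A_\Theta,B_\Theta)$ is stabilisable and $M_\Theta$ is invertible on all of $\Omega$.

Now take $\eta=1$, $q=(-3,1)$ and $q'=(-1,1)$. For $\Theta=\diag(3/4,1/4)$ we have $B_\Theta^\top q=0$ and $C^\top+A_\Theta^\top q=q'$. For $\Theta=\diag(1/4,3/4)$ we have $B_\Theta^\top q'=0$ and $C^\top+A_\Theta^\top q'=q$. The segment joining $q$ and $q'$ is therefore a set-valued zero. By Theorem~\ref{th:main}, no integral controller is incrementally stabilising. The obstruction concerns property \eqref{eq:inc}, since $u=\bar y$ tracks a constant reference in the absence of disturbances.

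\subsection{Linear laws are not sufficient}\label{sec:linear}
Call a law \emph{linear} if $u(k)$ is a linear function of $X$, $s$ and $\omega$ up to time $k$, with coefficients that depend on time only. This includes the law of \cite{source} and its dynamic versions, however they are certified.

Let the columns of $E\in\R^{\ell\times2^\ell}$ be all the vectors in $\{-1,1\}^\ell$, let $E^\dagger$ be a right inverse of $E$, and let $\gamma=\ell^{-1/4}$. Consider the model with state $(x_0,x',y)\in\R\times\R^{2^\ell}\times\R$ and input $(u',u_y)$ given by
\[
x'^+=E^\dagger(2s'-\mathbf 1x_0)+(I-E^\dagger E)u',\qquad
x_0^+=\gamma\mathbf 1^\top(2s''-x'),\qquad y^+=u_y,
\]
where $s'=\tanh(\mathbf 1x_0)\in\R^\ell$, $s''=\tanh x'$, and $\mathbf 1$ is a vector of ones. Its linearisation satisfies
\[
\delta x'^+=E^\dagger\alpha\,\delta x_0+(I-E^\dagger E)\delta u',\qquad \delta x_0^+=\gamma\beta^\top\delta x',
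\]
where the entries $2\theta_i-1$ of $\alpha$ and $\beta$ range over $[-1,1]$.

Choose a probability vector $w(\alpha)$ with $Ew(\alpha)=\alpha$. The strategy $\delta u'=w(\alpha)\delta x_0$, $\delta u_y=-\delta z$ gives $\delta x'^+=w(\alpha)\delta x_0$, and so has rate $\sqrt\gamma=\ell^{-1/8}$. By Theorem~\ref{th:main}, every rate in $(\ell^{-1/8},1)$ is achieved by a law \eqref{eq:law}.

Under a linear law, fix the past slopes and the current $\beta$. Then $\delta x'^+=\Lambda\alpha\,\delta x_0+w_0$, where $E\Lambda=I$ and $\Lambda,w_0$ do not depend on $\alpha$. The rows of $\Lambda$ satisfy $\ell=\operatorname{tr}(E\Lambda)\le\sqrt\ell\sum_i|\Lambda_i|$. Average over $\alpha\in\{-1,1\}^\ell$. Symmetry of $\alpha$ and Khintchine's inequality $\mathbb E|\Lambda_i\alpha|\ge|\Lambda_i|/\sqrt3$ give
\[
\mathbb E\sum_i|\delta x_i'^+|\ge|\delta x_0|\sum_i\mathbb E|\Lambda_i\alpha|\ge\sqrt{\ell/3}\,|\delta x_0|.
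\]
Select an $\alpha$ that attains at least this average, and take $\beta=\operatorname{sign}\delta x'$ at the next step. Then $|\delta x_0|$ is multiplied by at least $\ell^{1/4}/\sqrt3$ every two steps. The disturbance $b$ can produce slopes arbitrarily close to these on any finite horizon, and \eqref{eq:inc} bounds the derivative of each run with respect to $X(0)$. Every rate of a linear law is therefore at least $\ell^{1/8}/3^{1/4}$.

As $\ell$ grows, the infimal rate tends to zero for \eqref{eq:law} and to infinity for linear laws. A similar square-root gap is known for affine policies in robust optimisation \cite{bertsimas}.

\section{Conclusions}\label{sec:conclusions}
For the considered RNN class, globally incrementally stable integral control is possible exactly when the slope-scheduled model is stabilisable and has no set-valued zero. A finite-memory velocity form law then suffices and provides terminal ingredients for NMPC. For $\tanh$ networks satisfying \eqref{eq:diag}, the LMI of \cite{source} certifies a controller on a larger model.

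The necessity part uses arbitrary time-varying disturbances on the neurons. For restricted disturbances, only sufficiency is proved. The grid problem in Step~1 grows exponentially with $\nu T$, and the construction does not optimise the constant $c$ in \eqref{eq:inc}. Controllers of small size, and unbounded activations, remain to be studied.

\appendix
\section{Proof of the main results}

\pf{Lemma~\ref{lem:fh}}
If (c) holds, the strategy $\mu(k)=\Psi_k\chi(0)$ gives (a). If (a) holds with rate $\lambda<\rho$, use the strategies of the coordinate vectors as the columns of $\Psi_j$. Then $|\Phi_T|\le c\sqrt{n_\xi}\lambda^T$, and (b) holds for large $T$.

Assume (b). Take a finite smooth partition of unity $\{\psi_i\}$ on $\Omega$, with $\psi_i$ supported within distance $\varepsilon$ of a point $\Theta^i\in\Omega$. Define
\[
\bar\Psi_j(\Theta_0,\dots,\Theta_j)=\sum_{i_0,\dots,i_j}\psi_{i_0}(\Theta_0)\cdots\psi_{i_j}(\Theta_j)\,\Psi_j(\Theta^{i_0},\dots,\Theta^{i_j}).
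\]
The terminal matrix in \eqref{eq:resp} is affine in the inputs. Hence $\bar\Phi_T$ is a convex combination, with weights $\prod_{j<T}\psi_{i_j}(\Theta_j)$, of the terminal matrices obtained by applying the grid inputs along $\Theta_0,\dots,\Theta_{T-1}$. Each term with positive weight is within $O(\varepsilon)$ of $\Phi_T(\Theta^{i_0},\dots,\Theta^{i_{T-1}})$, since the inputs are bounded. For small $\varepsilon$ we get $\sup|\bar\Phi_T|\le\gamma^T$ with $0<\gamma<\rho$.

Now repeat this block: for $0\le j<T$, redefine $\Psi_{iT+j}=\bar\Psi_j(\Theta_{iT},\dots,\Theta_{iT+j})\Phi_{iT}$. The resulting $\Phi_j,\Psi_j$ are $O(\gamma^j)$. By the product rule, their Lipschitz constants are $O((j+1)\gamma^j)$. Thus (c) holds for any $\rho_1\in(\gamma,\rho)$.\eop

\pf{Proposition~\ref{prop:davison}}
In this proof we write \eqref{eq:lpv} as $x^+=A_\Theta x+B_\Theta\mu$, $z^+=z+Cx^+$. There are three steps.
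\begin{itemize}
\item[1.] Show that the two conditions are necessary.
\item[2.] Show that they allow the integrator to be moved in any prescribed direction.
\item[3.] Combine these moves into a stabilising strategy.
\end{itemize}

\noindent1. Discarding $z$ shows that $(A_\Theta,B_\Theta)$ must be stabilisable. Let $(\eta,\cZ)$ be a set-valued zero, and define
\[
f(x,z)=\max_{q\in\cZ}(q-C^\top\eta)^\top x+\eta^\top z .
\]
By \eqref{eq:zero}, for each $x$ there are $q'\in\cZ$ and $\Theta\in\Omega$ with $B_\Theta^\top q'=0$ and $q'^\top A_\Theta x\ge\max_{q\in\cZ}(q-C^\top\eta)^\top x$. For this $\Theta$ and every $\mu$,
\[
f(x^+,z^+)\ge q'^\top x^++\eta^\top z=q'^\top A_\Theta x+\eta^\top z\ge f(x,z).
\]
Hence, against any strategy from $(0,\eta)$, some slope sequence keeps $f\ge|\eta|^2$. Since $f$ is continuous and $f(0,0)=0$, the state does not tend to zero.

\smallskip\noindent2. Let $(A_\Theta,B_\Theta)$ be stabilisable with constants $c_0$ and $\lambda_0<1$, and assume that there is no set-valued zero. Fix $c_1>|C|c_0/(1-\lambda_0)$. Call a strategy for the $x$-system \emph{admissible} if $\lambda_0^{-k}(|x(k)|+|\mu(k)|)$ is bounded uniformly in $k$ and in the slope sequence. Admissible strategies can be added and scaled together with their initial states. For a unit vector $\eta$, define the payoff of a strategy as
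\[
\inf_{\Theta(\cdot)}\ \sum_{k\ge0}\eta^\top Cx(k),
\]
and let $V(x)$ be the supremum of the payoffs of admissible strategies from $x$. The function $V$ is superadditive and positively homogeneous, and $V(x)\ge-c_1|x|$. In particular $V(0)\in\{0,+\infty\}$. We claim that $V(0)=+\infty$.

Suppose that $V(0)=0$. Then $V(x)\le-V(-x)\le c_1|x|$, so $V$ is finite and concave. By homogeneity, $V(x)=\min_{q\in\cZ}q^\top x$ for a nonempty compact convex set $\cZ$. Let $\mathcal S$ be the set in braces in \eqref{eq:zero}, which is compact and possibly empty. By hypothesis $\cZ\not\subseteq\conv\mathcal S$. By separation, there are $x$ and $\alpha$ such that
\[
V(x)<\alpha<w^\top x\qquad\text{for all }w\in\mathcal S .
\]
If $\mathcal S$ is empty, take $x=0$ and $\alpha=1$. The minimax theorem for bi-affine functions on convex sets, one of them compact \cite{sion}, gives for every $\Theta$
\[
\sup_\mu V(A_\Theta x+B_\Theta\mu)=\min\{q^\top A_\Theta x:q\in\cZ,\ B_\Theta^\top q=0\}>\alpha-\eta^\top Cx,
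\]
where $\min\emptyset=+\infty$. So there are an input $\mu_\Theta$ and an admissible strategy from $A_\Theta x+B_\Theta\mu_\Theta$ with payoff larger than $\alpha-\eta^\top Cx$.

For $\Theta'$ close to $\Theta$, use the same input and continuation, and add the stabilising strategy of the small state $(A_{\Theta'}-A_\Theta)x+(B_{\Theta'}-B_\Theta)\mu_\Theta$. The payoff remains larger than $\alpha-\eta^\top Cx$. Finitely many such neighbourhoods cover $\Omega$. Selecting one according to $\Theta(0)$ gives an admissible strategy from $x$ with payoff at least $\alpha$. This contradicts $V(x)<\alpha$ and proves the claim.

\smallskip\noindent3. By the claim, each unit vector $\eta$ has an admissible strategy from $0$ with payoff at least $2$. The same strategy has payoff at least $1$ for nearby unit vectors. By compactness of the sphere, there is $c_2>1$ such that every unit vector $\eta$ has a strategy from $x=0$ satisfying, for all slope sequences,
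\[
|x(k)|+|\mu(k)|\le c_2\lambda_0^k,\qquad \eta^\top\bar z\ge1,\qquad|\bar z|\le c_2,\qquad\text{where }\bar z=\sum_{k\ge0}Cx(k).
\]
From $(0,z)$ with $z\ne0$, apply the strategy of $\eta=-z/|z|$, scaled by $|z|/c_2^2$. The limit of the integrator state satisfies
\[
\left|z+|z|\bar z/c_2^2\right|^2\le(1-c_2^{-2})|z|^2 .
\]
From $(x,0)$, apply the stabilising strategy of $x$, which keeps $|z(k)|\le c_1|x|$. From $(x,z)$, apply the sum of the two. After $T$ steps, the norm $2c_1|x|+|z|$ has been multiplied by at most
\[
\max\left\{1/2,\ (1-c_2^{-2})^{1/2}\right\}+O(\lambda_0^T),
\]
uniformly in the initial state and the slopes. This is smaller than one for large $T$. The intermediate states and inputs are bounded by a constant times the initial norm. Restarting every $T$ steps proves stabilisability.\eop

\medskip
Theorems~\ref{th:main} and~\ref{th:lmi} rest on a common lemma. Fix $\lambda<1$ and $K$ such that $\cA_K$ has spectral radius smaller than $\lambda$. Denote by $T_ss+T_uw+T_dd$ the output $\tA_K\pi+\tilde Bw$ of the linear system
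\[
\pi^+=\cA_K\pi+\cB_ss+\cB w+d,\qquad\pi(0)=0 .
\]
The operators $T_s,T_u,T_d$ have finite Lipschitz constants, and each increases $\BL{\cdot}$ by at most a constant factor.

The function $(t,\omega)\mapsto\varphi_t(\omega)$ is well defined and of class $C^2$, by Hadamard's theorem and the implicit function theorem. Its derivatives of order at most two are polynomials in $t$ and in the entries of $\sigma(v)$, $\sigma'(v)$, $\sigma''(v)$ and $(I-\Theta_t\tilde B_s)^{-1}$, where $v=\omega+\tilde B_s\varphi_t(\omega)$. They are therefore bounded. It follows that $v$ is Lipschitz in $(t,\omega)$, so they are also uniformly continuous. Finally, $\varphi_t(0)=0$.

\begin{lemma}\label{lem:cont}
Under Assumptions~\ref{ass:sigma} and~\ref{ass:wp}, for all $c,\varepsilon>0$ there are $\varepsilon'>0$ and $L_0$ with the following property. Let $L\ge L_0$ and $h=1/L$. For $l=1,\dots,L$, let $Y_l,S_l,W_l$ be any operators of BL norm at most $c$ such that
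\begin{equation}\label{eq:defects}
\BL{S_l-\partial_t\varphi_{lh}-(\partial_\omega\varphi_{lh})Y_l}\le\varepsilon',\qquad
\BL{Y_l-T_sS_l-T_uW_l}\le\varepsilon' .
\end{equation}
Define $\mathcal F$ and $\hat\varphi$ by \eqref{eq:layers}. Then $\BL{\hat\varphi-\varphi}\le\varepsilon$, and $u=KX+\mathcal F(\omega)$ is an integral controller with rate $\lambda$.
\end{lemma}

\pf{Lemma~\ref{lem:cont}}
We first invert the layers, then estimate $\hat\varphi-\varphi$, and finally solve the closed-loop equation.

\smallskip\noindent1. Let $hc\le1/2$. Each map $\omega\mapsto\omega_l$ has Lipschitz constant at most $(1+hc)^L\le e^c$. On a horizon $[0:k]$, $\|\cdot\|_k$ is a norm and $hY_l$ is a contraction. Hence $I-hY_l$ is bijective, and its inverse has Lipschitz constant at most $(1-hc)^{-1}$. The map $G:\omega\mapsto\omega_0$ is therefore bijective on every horizon, with
\begin{equation}\label{eq:Ginv}
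\Lip(G^{-1})\le(1-hc)^{-L}\le e^{2c}.
\end{equation}

\noindent2. For $t\in[h,1]$ and vectors $w,Y\in\R^\nu$ with $|Y|\le c$, consider the Taylor remainder
\[
\mathcal R(w,Y)=\varphi_t(w)-\varphi_{t-h}(w-hY)-h\partial_t\varphi_t(w)-h\partial_\omega\varphi_t(w)Y .
\]
Boundedness of the second derivatives gives $\mathcal R=O(h^2)$ and
\[
\partial_Y\mathcal R=h\left[\partial_\omega\varphi_{t-h}(w-hY)-\partial_\omega\varphi_t(w)\right]=O(h^2).
\]
The matrix $\partial_w\mathcal R$ is the same remainder for the function $\partial_\omega\varphi$, so it is $o(h)$ by uniform continuity of the second derivatives. These estimates are uniform in $t,w,Y$. Thus the operator $\omega\mapsto\mathcal R(\omega,Y_l(\omega))$ has BL norm at most $h\epsilon(h)$, where $\epsilon(h)$ depends only on $c$ and the model and tends to zero with $h$.

Since $\varphi_0=0$,
\[
\varphi(\omega)=\sum_{l=1}^L\left[\varphi_{lh}(\omega_l)-\varphi_{(l-1)h}(\omega_{l-1})\right].
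\]
By the first bound in \eqref{eq:defects}, the $l$-th term differs from $hS_l(\omega_l)$ by an operator of $\omega_l$ with BL norm at most $h(\varepsilon'+\epsilon(h))$. Therefore
\begin{equation}\label{eq:phihat}
\BL{\hat\varphi-\varphi}\le e^c(\varepsilon'+\epsilon(h)).
\end{equation}

\noindent3. By the second bound in \eqref{eq:defects},
\[
\omega-G(\omega)=h\sum_lY_l(\omega_l)=T_s\hat\varphi(\omega)+T_u\mathcal F(\omega)+\mathcal E_1(\omega),\qquad\Lip(\mathcal E_1)\le e^c\varepsilon' .
\]
With $\mathcal E=\mathcal E_1+T_s(\hat\varphi-\varphi)$, this becomes
\begin{equation}\label{eq:key}
\omega-T_s\varphi(\omega)-T_u\mathcal F(\omega)=G(\omega)+\mathcal E(\omega).
\end{equation}
Choose $\varepsilon'$ and $L_0$ so that the right-hand side of \eqref{eq:phihat} is at most $\varepsilon$ and $\Lip(\mathcal E)\le e^{-2c}/2$. By \eqref{eq:Ginv} and the contraction principle, $G+\mathcal E$ is bijective on every horizon, and its inverse has Lipschitz constant at most $2e^{2c}$.

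In closed loop,
\begin{equation}\label{eq:cl}
X^+=\cA_KX+\cB_s\varphi(\omega)+\cB\mathcal F(\omega)+d,\qquad\omega=\tA_KX+\tilde B\mathcal F(\omega)+b .
\end{equation}
Eliminating $X$ and using \eqref{eq:key} gives the equivalent equation
\[
(G+\mathcal E)(\omega)(k)=\tA_K\cA_K^kX(0)+(T_dd)(k)+b(k).
\]
It has a unique solution on every horizon, and $\|\delta\omega\|_k$ is bounded by a constant times $\lambda^k|\delta X(0)|+\|\delta d\|_k+\|\delta b\|_k$. Since $\varphi$ and $\mathcal F$ are Lipschitz, the first equation in \eqref{eq:cl} yields \eqref{eq:inc}.\eop

\pf{Theorem~\ref{th:main}}
It suffices to prove the statement on rates. For $\rho=1$ it gives, together with Proposition~\ref{prop:davison}, the equivalence of (i)--(iii). There are two steps.
\begin{itemize}
\item[1.] Extract a strategy for \eqref{eq:lpv} from an arbitrary controller.
\item[2.] Verify the procedure of Section~\ref{sec:procedure}.
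\end{itemize}

\noindent1. Let a controller satisfy \eqref{eq:inc} with $\lambda<\rho$. Fix $T$ with $c\sqrt{n_\xi}\lambda^T<\rho^T$, and let $\varepsilon>0$. By Assumption~\ref{ass:sigma}, each $\sigma_i'$ takes all values in $(0,1]$. For each $\Theta\in\Omega$ we can thus choose $v^\Theta$ with $|\diag\sigma'(v^\Theta)-\Theta|\le\varepsilon$. The point $\omega^\Theta=v^\Theta-\tilde B_s\sigma(v^\Theta)$ satisfies $\partial_\omega\varphi(\omega^\Theta)=\Gamma_\Theta+O(\varepsilon)$.

Given a slope sequence, construct a run with $X(0)=0$ and $d=0$ as follows. At time $k$, set $\omega(k)=\omega^{\Theta(k)}$, evaluate $u(k)$ from the controller, and define $b(k)=\omega(k)-\tA X(k)-\tilde Bu(k)$. Compare this run with the one that has the same $b$ and $d$ and starts from $\varepsilon e_i$, where $e_i$ is a coordinate vector. By uniqueness of solutions, both runs up to time $k$ depend only on $\Theta([0:k])$. Hence $\mu=\delta u/\varepsilon$ is a strategy.

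Let $\chi=\delta X/\varepsilon$. By \eqref{eq:inc}, $|\chi(k)|+|\mu(k)|\le c\lambda^k$, and so $\delta\omega=\varepsilon(\tA\chi+\tilde B\mu)=O(\varepsilon)$. Expanding $\varphi$ in \eqref{eq:aug} gives
\[
\chi(k+1)=\cA_{\Theta(k)}\chi(k)+\cB_{\Theta(k)}\mu(k)+O(\varepsilon),
\]
uniformly in the slopes. Use the strategies for $i=1,\dots,n_\xi$ as the columns of $\Psi_j$. Then $\sup|\Phi_T|\le c\sqrt{n_\xi}\lambda^T+O(\varepsilon)$. For small $\varepsilon$, this is condition (b) of Lemma~\ref{lem:fh}.

\smallskip\noindent2. Let Lemma~\ref{lem:fh}(c) hold. Take any $K$ such that $\cA_K$ has spectral radius smaller than $\rho$, and any $\lambda<\rho$ larger than this radius and than $\rho_1$. The static maps $\Theta_t$, $\partial_t\varphi_t$ and $\partial_\omega\varphi_t$ are bounded and Lipschitz, uniformly in $t$. The $j$-th terms in \eqref{eq:sums} depend only on $\omega([k-j-1:k])$, and
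\[
\max_{k-j-1\le i\le k}|\delta\omega(i)|\le\lambda^{-j-1}\|\delta\omega\|_k .
\]
Their BL norms are therefore $O((\rho_1/\lambda)^j)$. It follows that $Y^t,S^t,W^t$ have BL norm at most a constant $c_*$ independent of $t$ and $H$.

We have $g(k)=0$ for $k<0$, so $\Xi(0)=0$. By \eqref{eq:field} and \eqref{eq:resp},
\[
\cA_K\Xi+\cB W^t+\cB_sS^t=\cA_\Theta\Xi+\cB_\Theta\Upsilon+g=\Xi^++e_H,
\]
where $e_H(k)=\Phi_H(\Theta([k+1-H:k]))\,g(k-H)$. Since $Y^t=\tA_K\Xi+\tilde BW^t$, we obtain
\begin{equation}\label{eq:trunc}
Y^t-T_sS^t-T_uW^t=-T_de_H,\qquad\BL{T_de_H}=O((\rho_1/\lambda)^H).
\end{equation}
The first norm in \eqref{eq:defects} is zero, and the second is arbitrarily small for large $H$. Lemma~\ref{lem:cont} gives a controller with rate $\lambda$.

Each layer in \eqref{eq:layers} is time-invariant, has memory $H$, and maps a zero past to a zero past. Hence $\mathcal F(\omega)(k)$ is a fixed, bounded and Lipschitz function of $\omega([k-LH:k])$, as required in \eqref{eq:law}.\eop

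\pf{Corollary~\ref{cor:offset}}
We first allow an arbitrary initial memory $\omega([-n_F:-1])$ in \eqref{eq:law}. Start the controller $n_F$ steps earlier with zero memory, and set $X(j)=0$ for $j<0$. The prescribed memory and $X(0)$ are produced by
\[
b(j)=\omega(j)-\tilde Bu(j),\qquad d(j)=X(j+1)-\cB u(j)-\cB_s\varphi(\omega(j)),\qquad -n_F\le j<0,
\]
which are Lipschitz functions of these data. The loop therefore remains uniquely solvable. After a change of $c$, \eqref{eq:inc} holds with $|\delta X(0)|+|\delta\omega([-n_F:-1])|$ in place of $|\delta X(0)|$.

Now set $z(-1)=0$. Summing \eqref{eq:vlaw} shows that, for $k\ge-1$, $u(k)$ equals the right-hand side of \eqref{eq:law} plus a constant $u_0$. Absorb $\cB u_0$ into $d$ and $\tilde Bu_0$ into $b$. The run and its one-step delay are then two runs of the same closed loop, with initial difference $\zeta(0)$ and disturbance differences $\Delta d,\Delta b$. The extended estimate bounds $\xi$ and $\Delta u$, hence also $\Delta\omega=\tA\xi+\tilde B\Delta u+\Delta b$. This proves \eqref{eq:vel}. Finally, $w(k)\to0$ implies $\|w\|_k\to0$.\eop

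\pf{Theorem~\ref{th:lmi}}
Take $K$, $\lambda$ and $c_*$ from the proof of Theorem~\ref{th:main}, with $\rho=1$. Take $\varepsilon'$ and $L_0$ from Lemma~\ref{lem:cont}, with $c=c_*+1$. There are three steps.
\begin{itemize}
\item[1.] Replace the layers by networks, chosen independently of $L$.
\item[2.] Assemble $\hat\Sigma$ and prove (a) and (c).
\item[3.] Prove \eqref{eq:lmi} by a cascade argument.
\end{itemize}

\noindent1. Let $a(k)$ solve $a=\tanh(\omega(k)+t\tilde B_sa)$. It is Lipschitz in $\omega(k)$, uniformly in $t$, and
\[
\varphi_t=ta,\qquad\Theta_t=t(I-\diag(a)^2),\qquad\partial_t\varphi_t=(I-\Theta_t\tilde B_s)^{-1}a .
\]
By \eqref{eq:sums} and \eqref{eq:field}, $(S^t,W^t)(\omega)(k)=f_t(\mathbf a)$, where $\mathbf a=a([k-H:k])$. The function $f_t(\mathbf a)$ is smooth on $[0,1]\times[-1,1]^{\nu(H+1)}$ and odd in $\mathbf a$.

Such a function of $\mathbf a$ can be approximated in $C^1$ on the cube by networks $U\tanh(U'\mathbf a)$ without biases, by the classical argument reviewed in \cite{pinkus}. Indeed, it is a $C^1$ limit of odd polynomials, and these are linear combinations of powers $(w^\top\mathbf a)^{2j+1}$. Each power is a $C^1$ limit of multiples of finite differences of $\tau\mapsto\tanh(\tau w^\top\mathbf a)$ at $\tau=0$, because no odd Taylor coefficient of $\tanh$ vanishes. By compactness of $[0,1]$, a finite list of networks achieves any prescribed accuracy for all $t$.

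Let $\hat S^t,\hat W^t$ be the operators defined by these networks, and set $\hat Y^t=T_s\hat S^t+T_u\hat W^t$. By \eqref{eq:trunc} and \eqref{eq:field},
\begin{align*}
\hat Y^t-Y^t&=T_s(\hat S^t-S^t)+T_u(\hat W^t-W^t)+T_de_H,\\
\hat S^t-\partial_t\varphi_t-(\partial_\omega\varphi_t)\hat Y^t&=(\hat S^t-S^t)-(\partial_\omega\varphi_t)(\hat Y^t-Y^t).
\end{align*}
Choose first $H$ large, and then the networks sufficiently accurate. The new operators have BL norm at most $c_*+1$ and satisfy \eqref{eq:defects}, the second norm being zero. From now on $H$ and the list are fixed, and $(Y_l,S_l,W_l)=(\hat Y^{lh},\hat S^{lh},\hat W^{lh})$.

\smallskip\noindent2. Layer $l$ has neurons $a_l,a_l'$, a delay line storing $a_l([k-H:k-1])$, and a state $\pi_l\in\R^{n_\xi}$. Its equations are
\begin{align*}
a_l&=\tanh(\omega_l+lh\tilde B_sa_l),&a_l'&=\tanh(U_l'\,a_l([k-H:k])),&(S_l,W_l)&=U_la_l',\\
\pi_l^+&=\cA_K\pi_l+\cB_sS_l+\cB W_l,&Y_l&=\tA_K\pi_l+\tilde BW_l,&\omega_{l-1}&=\omega_l-hY_l .
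\end{align*}
Together with $\omega_L=\omega$ and $\hat s=h\sum_lS_l$, they define a model $\hat\Sigma$ of class \eqref{eq:plant}. In the order $a_L,a_L',a_{L-1},\dots$, its neuron interconnection matrix is block triangular, with diagonal blocks $lh\tilde B_s$ and $0$. Thus $\hat\Sigma$ satisfies Assumption~\ref{ass:wp}. Define $\tilde K$ by $\tilde Ks_{\mathrm e}=h\sum_lW_l$. For $L\ge L_0$, Lemma~\ref{lem:cont} gives (a) and (c).

\smallskip\noindent3. As in \eqref{eq:lmi}, regard all states and neuron outputs as free variables, and keep only the linear equations. We use the following fact. If quadratic forms $J_i$ in block variables $o_i$ satisfy
\[
J_i\le-\kappa_i|o_i|^2+c_i\sum_{j<i}|o_j|^2,\qquad\kappa_i>0,
\]
then some positive combination of them is negative definite. This follows by induction, giving each new form a sufficiently small weight. The weights and the margin depend only on the constants $\kappa_i,c_i$.

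Within layer $l$, order the blocks as $a_l$, delay line, $a_l'$, $\pi_l$. By \eqref{eq:diag} and convexity in $t$, there are $\kappa,c'>0$ such that
\[
2a_l^\top D_0(\omega_l+t\tilde B_sa_l-a_l)\le-\kappa|a_l|^2+c'|\omega_l|^2\qquad\text{for all }t\in[0,1].
\]
If $v_l'$ is the argument of the neurons $a_l'$, then $2a_l'^\top(v_l'-a_l')\le-|a_l'|^2+|v_l'|^2$. The delay line and $\pi_l$ are Schur stable linear systems driven by earlier blocks, so the increments of their quadratic Lyapunov functions also have the required form.

Let $o_l$ collect all states and neuron outputs of the layer. Combining the four inequalities gives a form $J_l$, of the type appearing in \eqref{eq:lmi}, such that
\[
J_l\le-|o_l|^2+c_3|\omega_l|^2,\qquad|Y_l|^2\le c_3|o_l|^2 .
\]
The constant $c_3$ depends on the finite list of networks, but not on $l$ or $L$. Increase $L$ so that $2c_3^2h^2\le1/2$. Since $\omega_l=\omega_{l-1}+hY_l$,
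\begin{equation}\label{eq:layerdiss}
J_l\le-\tfrac12|o_l|^2+2c_3|\omega_{l-1}|^2 .
\end{equation}

Now close the loop with $u=KX+h\sum_lW_l$, and replace the coordinate $X$ by $o_0=X-h\sum_l\pi_l$. Substitution gives the exact identities
\[
o_0^+=\cA_Ko_0,\qquad\omega_0=\tA_Ko_0,\qquad\omega_{l-1}=\omega_0+h\sum_{1\le j<l}Y_j .
\]
Thus $\omega_{l-1}$ is a linear function of $o_0,\dots,o_{l-1}$. Let $J_0$ be the increment of a quadratic Lyapunov function for $\cA_K$. By \eqref{eq:layerdiss}, a positive combination of $J_0,\dots,J_L$ is negative definite. This is \eqref{eq:lmi} for $\hat\Sigma$.

As noted after Definition~\ref{def:stab}, the scheduled velocity form of $\hat\Sigma$ is then stabilisable. Proposition~\ref{prop:davison} excludes ordinary zeros, so the matrices $M_\Theta$ of $\hat\Sigma$ have full row rank.\eop

\pf{Theorem~\ref{th:mpc}}
The auxiliary law exists by Theorem~\ref{th:main}. By \eqref{eq:vel}, $|\zeta_{N_{\mathrm f}}|\le|\zeta_0|/2$. One step of the law therefore decreases $V_{\mathrm f}$ by at least $(|Q|+c^2|R|)|\zeta_0|^2$, which is an upper bound on the stage cost.

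The same step decreases $\varrho$ by at least $c(1+|C|)|\zeta_0|$. The centres of the two balls defining $\mathbb E_{\mathrm f}$ move by at most $c|\zeta_0|$ and $c|C||\zeta_0|$. Hence the new balls lie inside the old ones. The set $\mathbb E_{\mathrm f}$ is thus invariant under the auxiliary law, and the constraints hold on it.

The functions $\zeta_j$ are continuous by the extended estimate in the proof of Corollary~\ref{cor:offset}. Since $\mathbb U$ is compact and the constraints are closed, a feasible problem has a minimiser. Shifting it and appending the auxiliary law gives a feasible sequence at the next instant, whose cost is lower by at least the first stage cost. The problem therefore remains feasible, and $\sum_k\xi(k)^\top Q\xi(k)<\infty$. Hence $y(k)\to\bar y$.\eop

\end{document}
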